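\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{thma}{Theorem 1a}
\newtheorem*{thmb}{Theorem 1b}

\newcommand{\E}{\mathbb{E}}
\newcommand{\h}{\mathrm{H}}
\newcommand{\hb}{\bar{\mathrm{H}}}
\newcommand{\HD}{\mathbb{H}(D)}
\newcommand{\Ler}{\mathrm{L}_{\textnormal{ER-S}}}
\newcommand{\Lpart}{\mathrm{L}_{\textnormal{part}}}
\newcommand{\Lpnc}{\mathrm{L}_{\textnormal{PnC}}}
\newcommand{\bd}{b_{\textnormal{dict}}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Cancel and Count: a short proof of the\\ Partition and Code compression gains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why does a dictionary of subgraphs save bits? Bouritsas, Loukas, Karalias and Bronstein showed that, under suitable conditions, partitioning an $n$-vertex graph saves quadratically many bits over an Erd\H{o}s--R\'enyi code, and that their Partition and Code (PnC) scheme saves linearly many more. We prove each gain in a few lines, without Stirling's formula, the asymmetry of random graphs, or the expansion of the binomial entropy. The main step is to cancel what two codes share and to count what remains: a histogram, which takes only polynomially many values. This determines the linear gain up to $O(\log n)$ bits. It also shows that the original condition on the size of the dictionary is unnecessary.
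\end{abstract}

\section{Introduction}

A lossless compressor is judged by its expected description length, and two compressors by the difference between theirs. For unlabelled graphs, Bouritsas et al.~\cite{pnc} compare three. The first encodes the graph whole, the second splits it into small blocks, and the third, PnC, also looks the blocks up in a dictionary. Their main result~\cite[Theorem~1]{pnc} orders the three and quantifies the two gaps.

Its proof evaluates each expected length separately, which raises three difficulties.

\emph{C1. Counting unlabelled graphs.} The first length is estimated with Stirling's formula and the theorem that almost all graphs are asymmetric~\cite{er}.

\emph{C2. Pricing the dictionary subgraphs.} Their number is handled by an asymptotic expansion of the binomial entropy. Their identities are handled by a separate bound, which leaves a linear term. A condition on the dictionary size is then imposed to control that term.

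\emph{C3. Recovering a small difference.} The linear gain has to be extracted from two expansions of quadratic size.

\head{The Cancel and Count argument.}
We never evaluate the three lengths. \emph{(a) Cancel.} PnC and plain partitioning pay the same for everything except the dictionary blocks, so we subtract them graph by graph. This removes C3. \emph{(b) Count.} PnC describes all the dictionary blocks by one histogram, whose entropy is $O(\log n)$ because it has so few possible values. This removes C2. For C1, a lower bound suffices, and it follows from the fact that a graph has at most $n!$ labellings.

\head{Theoretical results.}
We obtain the ordering and both gains of~\cite{pnc}, under the assumptions and conventions of that paper and with remainders of the same order. The shorter argument also proves more: the linear gain is bounded from both sides, and the penalty for the entropy of the dictionary disappears.

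\section{Related work}

\textbf{Partition-based graph codes.}
The theorem, the encodings and the modelling assumptions are due to Bouritsas et al.~\cite{pnc}. Their Appendix~A contains the only earlier proof that we know. Our proof of the quadratic gain keeps their comparison and replaces its approximations by one-sided inequalities; the change of method is in the linear gain. Bhatt et al.~\cite{bhatt} also cut the adjacency matrix into small squares, for the different purpose of compressing labelled stochastic block models universally.

\head{Coding without order.}
Counting histograms is the first step of the method of types~\cite{csiszar,ct}. Varshney and Goyal~\cite[Theorem~2]{vg} used it to show that a multiset over a finite alphabet has logarithmic entropy. We borrow this idea, and our contribution is to apply it to PnC. The precise saving from forgetting vertex labels was studied by Choi and Szpankowski~\cite{cs} and by Kunze et al.~\cite{kunze}, who compare their codec with PnC experimentally. We need only the trivial fact that this saving is at most $\log n!$.

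\section{Preliminaries}

Logarithms are binary, $0\log 0=0$, and implied constants depend only on the block size $k$.

\head{Graphs.}
As in~\cite[Appendix~A]{pnc}, a graph is directed and is given by an $n\times n$ binary matrix with $m$ ones. A graph $G$ is drawn from a distribution $p$, and an arbitrary algorithm splits its vertices into $b=n/k\ge2$ blocks of size $k$. This cuts the matrix into $b^2$ \emph{cells} of size $k\times k$. Cell $(i,j)$ contains $m_{ij}$ ones. The diagonal cell $(i,i)$ is the subgraph $H_i$, which has $m_i=m_{ii}$ edges.

\head{Information theory.}
Let $\h(x)=-x\log x-(1-x)\log(1-x)\in[0,1]$. The mean edge entropies of the graph, of a block and of a cut are
\[
\hb_m=\E\,\h\Big(\frac m{n^2}\Big),\qquad
\hb_{m_i}=\frac1b\sum_i\E\,\h\Big(\frac{m_i}{k^2}\Big),\qquad
\hb_{m_{ij}}=\frac1{b(b-1)}\sum_{i\ne j}\E\,\h\Big(\frac{m_{ij}}{k^2}\Big).
\]
By Jensen's inequality, a random variable with at most $M$ values has entropy at most $\log M$.

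\head{The cost of a cell.}
A cell with $s$ ones is described by giving $s$ and then the positions of the ones. The \emph{exact} and \emph{entropic} forms of its cost are
\[
c_{\rm ex}(s)=\log(k^2+1)+\log\binom{k^2}{s},\qquad
c_{\rm ent}(s)=\log(k^2+1)+k^2\,\h\Big(\frac s{k^2}\Big).
\]
In~\cite{pnc} the codes are defined with $c_{\rm ex}$, and the gains are computed after substituting $c_{\rm ent}$. We treat both at once and write $c$ for either. For a $k$-vertex graph $a$ with $s$ edges, $c(a)$ means $c(s)$.

\section{The three graph encodings}

\subsection{Step 1. No partition}
Let $\mathfrak G_{n,m}$ be the set of isomorphism classes with $n$ vertices and $m$ edges. The unlabelled Erd\H{o}s--R\'enyi code sends $m$ and then the class:
\[
\Ler(G)=\log(n^2+1)+\log|\mathfrak G_{n,m}|.
\]

\subsection{Step 2. Adding the partition}
The partitioning code sends each cell separately:
\[
\Lpart(G)=\sum_{i,j}c(m_{ij}).
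\]

\subsection{Step 3. Adding the dictionary}
A dictionary $D$ is a set of pairwise non-isomorphic $k$-vertex graphs, called atoms. In particular $|D|\le2^{k^2}=O(1)$. Let $b_a$ be the number of blocks isomorphic to $a$, let $B=(b_a)_{a\in D}$ be their histogram, and put $\bd=\sum_a b_a$. A uniformly chosen block lies in $D$ with probability $1-\delta$, and if it does, it is the atom $a$ with probability $q(a)$. That is,
\begin{equation}\label{eq:freq}
\E\,b_a=b(1-\delta)\,q(a).
\end{equation}
The entropy of $q$ is denoted by $\HD$. PnC encodes $\bd$ with a binomial law $\beta$ and then $B$ with a multinomial law, so that $B$ receives probability
\[
Q(B)=\beta(\bd)\cdot\frac{\bd!}{\prod_a b_a!}\prod_a q(a)^{b_a},
\qquad \beta(t)=\binom bt(1-\delta)^t\delta^{b-t}.
\]
All other cells are sent as in Step~2:
\[
\Lpnc(G)=-\log Q(B)+\sum_{i:\,H_i\notin D}c(m_i)+\sum_{i\ne j}c(m_{ij})+\varepsilon_D .
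\]
Here membership in $D$ is up to isomorphism. The term $\varepsilon_D\ge0$ is one graph's share of the $O(|D|k^2)$ bits that store the dictionary, so $\varepsilon_D=O(1)$ for a dataset of any size.

\head{Modelling assumptions.}
The linear gain in~\cite{pnc} rests on two assumptions, which are made in the course of its proof (Appendix~A.3 there).
\begin{itemize}
\item[(A1)] \emph{The model fits:} $B$ has law $Q$. This is how~\cite{pnc} equates the expected costs of $\bd$ and $B$ with binomial and multinomial entropies.
\item[(A2)] \emph{Blocks outside the dictionary have the average edge entropy:}
$\E\sum_{i:\,H_i\notin D}\h(m_i/k^2)=b\,\delta\,\hb_{m_i}$.
This identity is the form in which~\cite{pnc} uses its independence assumption on the edge counts.
\end{itemize}

\section{Theoretical analysis: both gains by counting}

The gains stated in~\cite{pnc} are
\[
\Gamma_{\rm quad}=n^2\Big(\hb_m-\frac{\log(k^2+1)}{k^2}-\hb_{m_{ij}}\Big),\qquad
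\Gamma_{\rm lin}=nk(1-\delta)\Big(\hb_{m_i}-\frac{\HD-\log(k^2+1)}{k^2}\Big),
\]
and the conditions imposed there are
\[
\text{(1a)}\quad \frac{\log(k^2+1)}{k^2}+\hb_{m_{ij}}<\hb_m,
\qquad\qquad
\text{(1b)}\quad |D|<(k^2+1)\,2^{k^2\hb_{m_i}}.
\]
The following is their theorem, with the remainders written out and with (1b) removed.

\begin{theorem}\label{thm:main}
Fix $k$. For every distribution $p$ and either cell cost,
\begin{equation}\label{eq:quad}
\E\,\Lpart\le\E\,\Ler-\Gamma_{\rm quad}+O(n\log n).
\end{equation}
Under \textnormal{(A1)} and \textnormal{(A2)}, with the entropic cell cost,
\begin{equation}\label{eq:lin}
\E\,\Lpnc\le\E\,\Lpart-\Gamma_{\rm lin}+O(\log n).
\end{equation}
Under \textnormal{(A1)} and \textnormal{(1a)}, with either cell cost,
\begin{equation}\label{eq:order}
\E\,\Lpnc\overset{\textnormal{(A1)}}{\lesssim}\E\,\Lpart\overset{\textnormal{(1a)}}{\lesssim}\E\,\Ler,
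\end{equation}
where the two signs $\lesssim$ allow remainders $O(\log n)$ and $O(n\log n)$ respectively. All of this remains true if \textnormal{(A1)} is weakened to the requirement that $\bd$ has law $\beta$.
\end{theorem}

Three remarks follow from the proof.

(a) Under (A1), the linear gain \emph{equals} the expected cost of the cells that the dictionary replaces, up to $O(\log n)$ bits. Neither $\HD$ nor $|D|$ affects the leading term. This concerns graphs with many more blocks than atoms; for small graphs the term $\HD$ can still be informative.

(b) Both inequalities in~\eqref{eq:order} are strict for large $n$, with no remainder, if $1-\delta$ and the margin in (1a) stay bounded away from zero.

(c) The particular expression $\Gamma_{\rm lin}$ belongs to the entropic cost, for which it was derived in~\cite{pnc}. With the exact cost, \eqref{eq:lin} holds with remainder $O(n)$, which is negligible beside $\Lpart\ge b^2$. That remainder cannot be reduced to $o(n)$ in general, and the precise gain is the one in remark~(a).

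Appendices~\ref{app:pre}--\ref{app:lin} contain the complete proof. Appendix~\ref{app:ex} shows by examples that the assumptions in~\eqref{eq:lin} cannot be dropped.

\section{Conclusion}

Both gains of PnC come from elementary counts. Forgetting vertex labels saves at most $n\log n$ bits, which cannot offset a quadratic gain. A histogram costs $O(\log n)$ bits, which cannot offset a linear one. The second count uses the boundedness of the dictionary. When $|D|$ grows as fast as the number of blocks it is no longer informative, and a finer estimate of the histogram's entropy is needed.

\appendix
\section{Proofs}

\subsection{Preliminaries}\label{app:pre}

We use one textbook inequality~\cite[Section~11.1]{ct}, and include a classical proof.

\begin{lemma}\label{lem}
For integers $N\ge1$ and $0\le s\le N$, we have $\binom Ns\le2^{N\h(s/N)}\le(N+1)\binom Ns$.
\end{lemma}
\begin{proof}
On $[0,1]$, the function $\binom Ns x^s(1-x)^{N-s}$ is at most $1$, being a probability. Its average is $1/(N+1)$ by Euler's beta integral. So its maximum $\binom Ns2^{-N\h(s/N)}$, attained at $x=s/N$, lies between these two numbers.
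\end{proof}

Taking $N=k^2$ gives
\begin{equation}\label{eq:costs}
c_{\rm ent}-\log(k^2+1)\le c_{\rm ex}\le c_{\rm ent}.
\end{equation}

\subsection{What can labels cost? Partitioning vs Erd\H{o}s--R\'enyi}

\begin{thma}
For every $p$ and either cell cost, $\E\,\Lpart\le\E\,\Ler-\Gamma_{\rm quad}+n\log n+nk$.
\end{thma}
\begin{proof}
An isomorphism class contains at most $n!\le n^n$ matrices, so $|\mathfrak G_{n,m}|\ge\binom{n^2}{m}/n^n$. Lemma~\ref{lem} with $N=n^2$ therefore gives
\[
\E\,\Ler\ge n^2\hb_m-n\log n.
\]
Next use $c\le c_{\rm ent}$ in all $b^2$ cells, and $\h\le1$ in the $b$ diagonal ones:
\[
\E\,\Lpart\le b^2\log(k^2+1)+b^2k^2\,\hb_{m_{ij}}+bk^2 .
\]
Subtract, and substitute $b=n/k$.
\end{proof}

\subsection{What does a histogram cost? PnC vs partitioning}\label{app:lin}

Let $\bar c=\sum_a q(a)c(a)$ be the mean cost of an atom.

\begin{thmb}
Under \textnormal{(A1)}, with either cell cost,
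\[
\E\,\Lpart-\E\,\Lpnc=b(1-\delta)\,\bar c-R,\qquad\text{where}\quad 0\le R\le|D|\log(b+1)+\varepsilon_D=O(\log n).
\]
\end{thmb}
\begin{proof}
\emph{Cancel.} The cuts and the blocks outside the dictionary cost the same in both codes. Hence, for each graph,
\begin{equation}\label{eq:cancel}
\Lpart(G)-\Lpnc(G)=\sum_a b_a\,c(a)+\log Q(B)-\varepsilon_D .
\end{equation}
By~\eqref{eq:freq}, the sum has mean $b(1-\delta)\bar c$.

\emph{Count.} By (A1), the mean of $-\log Q(B)$ is the entropy of $B$. Since $B\in\{0,\dots,b\}^D$, this lies between $0$ and $|D|\log(b+1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} under \textnormal{(A1)}]
Theorem~1a gives~\eqref{eq:quad}. Theorems~1a and~1b give~\eqref{eq:order}, because (1a) says that $\Gamma_{\rm quad}>0$, and because $\bar c\ge\log(k^2+1)>0$.

For~\eqref{eq:lin}, take $c=c_{\rm ent}$. The expected cost of all $b$ blocks is $b\big(\log(k^2+1)+k^2\hb_{m_i}\big)$. By (A2), the blocks outside $D$ account for a fraction $\delta$ of it, so those in $D$ account for the rest:
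\begin{equation}\label{eq:gamma}
b(1-\delta)\,\bar c=b(1-\delta)\big(\log(k^2+1)+k^2\hb_{m_i}\big)=\Gamma_{\rm lin}+b(1-\delta)\HD .
\end{equation}
Since $\HD\ge0$, Theorem~1b gives~\eqref{eq:lin}.
\end{proof}

\head{The weaker assumption.}
The calculation in~\cite{pnc} remains valid if only $\bd$ is known to have law $\beta$, so we cover that case too. As is done there, discard the multinomial coefficient in $Q$, which is at least $1$. Since $\bd$ has at most $b+1$ values, \eqref{eq:freq} gives
\[
\E[-\log Q(B)]\le\E[-\log\beta(\bd)]-\sum_a\E[b_a]\log q(a)\le\log(b+1)+b(1-\delta)\HD .
\]
By~\eqref{eq:cancel}, the gain is then at least $b(1-\delta)(\bar c-\HD)-O(\log n)$. With~\eqref{eq:gamma}, this is~\eqref{eq:lin}.

For~\eqref{eq:order} it remains to see that $\bar c\ge\HD$. The numbers $2^{-c_{\rm ex}}$ sum to $1$ over all $k\times k$ binary matrices, and $c\ge c_{\rm ex}$. Jensen's inequality thus gives $\HD-\bar c\le\log\sum_{a\in D}2^{-c(a)}\le0$. \qed

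\head{The exact cost.}
By~\eqref{eq:costs}, changing $c_{\rm ent}$ to $c_{\rm ex}$ lowers the right side of~\eqref{eq:cancel} by at most $b\log(k^2+1)$. This gives the $O(n)$ remainder in remark~(c).

\subsection{Limits of the statement}\label{app:ex}

These examples are not used in the proof. In each, $k=2$ and $D$ has one atom, so $\HD=0$ and (1b) holds. Cell $(i,j)$ is all ones for $i<j$ and all zeros for $i>j$. Then $\hb_{m_{ij}}=0$ and $\hb_m\to1>\frac14\log5$, so (1a) holds for large $n$. Write $J$ for the all-ones block and $C$ for the directed $2$-cycle.

\emph{(a) The cell cost matters.} Let $D=\{C\}$ and let every block be $C$. Then (A1) and (A2) hold, and $\Gamma_{\rm lin}=b\log80$. With the exact cost, \eqref{eq:cancel} gives a gain of only $b\log30-O(1)$.

\emph{(b) Assumption (A2) cannot be dropped.} Let $D=\{J\}$, and let the blocks be $J$ or $C$ independently with equal probability. Then (A1) holds and $\Gamma_{\rm lin}=\frac b2\log5+b$. With either cost, the gain is at most $\frac b2\log5$.

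\emph{(c) Some assumption on $\bd$ is needed.} Let $D=\{J\}$. With probability $\frac12$ let all blocks be $J$, and otherwise let all be empty. Then (A2) holds and $\Gamma_{\rm lin}=\frac b2\log5$. But $Q(B)=2^{-b}$ in both cases, so the gain is $\frac b2\log5-b-O(1)$.

\end{document}
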